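# A Direct Proof of Aggregated Link Flow Uniqueness in Mixed-Autonomy Traffic Networks with Common-Exponent BPR Travel Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** As autonomous vehicles join human drivers on the road, it matters whether routing models predict a single traffic pattern. We consider the nonatomic game in which human agents minimize their own travel times and autonomous agents minimize the social cost. The main theorem of Yi and Wei (2026) states that all equilibria have the same aggregated link flow when the travel times are $k_af_a^n+b_a$, with $k_a>0$, $b_a\ge0$, and a common exponent $n\ge1$. We prove this theorem in full, from the definition of equilibrium, by comparing the paths that one type of agent uses in two equilibria. The proof needs neither their variational inequality nor the convex program of the earlier route-guidance literature. We also give a six-link example, with exponents 1 and 4, in which both the flow and the social cost fail to be unique.

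## I. Introduction

Autonomous vehicles can be programmed to account for the delay they cause to others, while human drivers generally look for their own fastest route. The two will share roads for a long time. An equilibrium model can assess such a system unambiguously only if its equilibria agree on the quantities of interest, such as link flows and total travel time.

For human-only traffic, the standard model is the Wardrop equilibrium [2]. Its link flow is unique under strictly increasing travel times. This is classically shown through a convex program [3] or through the monotonicity of a variational inequality (VI) [4], [5]. Harker [6] combined user-optimal and system-optimal behavior in one network, and later work has studied when altruistic agents help or harm the system [7], [8].

The starting point of this paper is Theorem 2 of Yi and Wei [1]. It establishes uniqueness of the aggregated link flow for Bureau of Public Roads (BPR) travel times with a common exponent, by means of a VI whose cost mapping is not strictly monotone. The result has older antecedents. Van Vuren, Van Vliet and Smith [9] reported uniqueness for this mixture of behaviors under a polynomial flow-delay function; see also [10], [11]. The shortest earlier proof we know belongs to that line of work. It divides the autonomous costs by $n+1$ and identifies the equilibria with the minimizers of a convex function. Related uniqueness results for users with different path preferences and a common disutility of time appear in [12], [13].

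We ask: *can uniqueness be read off the agents' choices, without first converting the game into another problem?* It can. Between two equilibria, an agent can only move to a path whose travel time has increased no more than that of the path it left. For BPR travel times with a common exponent, this holds for altruistic agents as well as selfish ones, and summing over agents proves the theorem. Comparing choices in this way is the revealed-preference reasoning of economics [14], which has recently been applied to uniqueness in discrete choice under congestion [15].

This paper makes two contributions:

- We give a one-paragraph proof of [1, Theorem 2] under its original hypotheses: any network, any fraction of autonomous agents, and BPR travel times with a common exponent. Neither the theorem nor the form of the BPR marginal cost is new.
- We show by an explicit example, with one origin-destination (O/D) pair, that the theorem fails if the exponent may vary across links.

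Section II sets up the model, and Section III proves the theorem. Section IV presents the example, Section V compares the proof with earlier ones, and Section VI concludes. The Appendix recalls why an equilibrium exists.

Throughout, $a\in p$ means that link $a$ lies on path $p$. The superscript $i\in\{H,A\}$ denotes the human or autonomous type.

## II. Model

We use the model of [1]. A finite directed network has link set $\mathcal L$, and $\mathcal P$ is the non-empty set of paths joining its O/D pair. For a fixed $\alpha\in[0,1]$, the two types have demands $d^H=1-\alpha$ and $d^A=\alpha$. A *flow pattern* $x=(x^H,x^A)$ consists of non-negative path flows with $\sum_{p\in\mathcal P}x_p^i=d^i$ for each type $i$. Type $i$ *uses* path $p$ if $x_p^i>0$. The aggregated path and link flows are

$$x_p=x_p^H+x_p^A,\qquad f_a=\sum_{p\ni a}x_p .$$

Each link has a continuously differentiable, non-decreasing, non-negative travel time $t_a(f_a)$. The travel time of path $p$ and the social cost are

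$$C_p^H(f)=\sum_{a\in p}t_a(f_a),\qquad S(f)=\sum_{a\in\mathcal L}f_at_a(f_a).$$

**Definition 1 (Equilibrium).** A flow pattern is an equilibrium if, for all $p,q\in\mathcal P$:

1. if human agents use $p$, then $C_p^H(f)\le C_q^H(f)$;
2. if autonomous agents use $p$, then moving $\epsilon$ units of their flow from $p$ to $q$ does not decrease $S$, for all sufficiently small $\epsilon>0$.

## III. Equilibrium Uniqueness

We first differentiate the second condition. Let

$$C_p^A(f)=\sum_{a\in p}\big(t_a(f_a)+f_at_a'(f_a)\big).$$

By the chain rule, the move in Definition 1 changes $S$ by $\epsilon\,[C_q^A(f)-C_p^A(f)]+o(\epsilon)$. Hence, at any equilibrium and for both types,

$$x_p^i>0\quad\Longrightarrow\quad C_p^i(f)\le C_q^i(f)\quad\text{for all }q\in\mathcal P. \tag{1}$$

The following is Assumption 1 of [1].

**Assumption 1.** There is an $n\ge1$ such that $t_a(f_a)=k_af_a^n+b_a$ on every link, with $k_a>0$ and $b_a\ge0$.

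Under this assumption,

$$C_p^H(f)=\sum_{a\in p}\big(k_af_a^n+b_a\big),\qquad C_p^A(f)=\sum_{a\in p}\big((n+1)k_af_a^n+b_a\big). \tag{2}$$

**Theorem 1 (Uniqueness of Aggregated Link Flow).** *If Assumption 1 holds, then any two equilibria have the same aggregated link flow.*

*Proof.* Let $x$ and $y$ be equilibria with aggregated link flows $f$ and $g$, and put

$$D_p=\sum_{a\in p}k_a(g_a^n-f_a^n).$$

By (2), passing from $x$ to $y$ adds $D_p$ to the human cost of path $p$ and $(n+1)D_p$ to its autonomous cost. Suppose type $i$ uses $p$ in $x$ and $q$ in $y$. By (1), this type finds $q$ at least as costly as $p$ in $x$, and at most as costly in $y$. So, for either type,

$$D_q\le D_p. \tag{3}$$

Since $x^i$ and $y^i$ have the same total mass, averaging (3) gives $\sum_q y_q^iD_q\le\sum_p x_p^iD_p$. (Both sides are zero if that mass is zero.) Adding over the two types,

$$0\;\ge\;\sum_{p\in\mathcal P}(y_p-x_p)D_p\;=\;\sum_{a\in\mathcal L}k_a(g_a^n-f_a^n)(g_a-f_a). \tag{4}$$

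Each term on the right is non-negative, and is zero only if $g_a=f_a$. Hence $g=f$. ∎

Because $S$ is a function of the aggregated link flow, we also recover [1, Corollary 2].

**Corollary 1 (Uniqueness of Social Cost).** *If Assumption 1 holds, then all equilibria have the same social cost.*

**Remark 1.** The proof compares each type only with itself. It therefore applies to any finite number of types satisfying (1), each with its own demand, its own set of available paths, and link costs $w^ik_af_a^n+b_a^i$ with $w^i>0$. This covers multiple O/D pairs. It also covers partially altruistic types with link costs $t_a+\varphi^if_at_a'$, where $\varphi^i\ge0$ does not depend on the link, by taking $w^i=1+n\varphi^i$.

**Remark 2.** If every $f_at_a(f_a)$ is convex, then (1) is also sufficient for equilibrium. Indeed, along the move in Definition 1, $S$ is a convex function of $\epsilon$ with non-negative derivative at $0$. We use this converse only in Section IV and the Appendix.

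## IV. Numerical Example

In this section, we show that the common exponent cannot be dropped from Assumption 1. Consider Braess's network with an added direct link, with origin O and destination T. Let $\alpha=0.6$, and write $s_a=10f_a$. Every travel time in Table I has the form $k_af_a^{n_a}+b_a$ with $k_a>0$, $b_a\ge0$, and $n_a\in\{1,4\}$.

**Table I. Link costs.**

| Links | $t_a$ | $t_a+f_at_a'$ |
|---|---|---|
| 1 (O→U) and 4 (V→T) | $s_a^4$ | $5s_a^4$ |
| 2 (U→T) and 3 (O→V) | $s_a+900$ | $2s_a+900$ |
| 5 (U→V) | $s_a+560$ | $2s_a+560$ |
| 6 (O→T) | $180s_a$ | $360s_a$ |

The four paths are $(1,2)$, $(3,4)$, $(1,5,4)$, and $(6)$. Consider two flow patterns.

- In pattern I, all human agents take $(1,5,4)$ and all autonomous agents take $(6)$. Thus $s=(4,0,0,4,4,6)$.
- In pattern II, all human agents take $(6)$, and the autonomous agents split equally between $(1,2)$ and $(3,4)$. Thus $s=(3,3,3,3,0,4)$.

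**Table II. Path costs, with used paths in bold.**

| | $(1,2)$ | $(3,4)$ | $(1,5,4)$ | $(6)$ |
|---|---|---|---|---|
| I, human | 1156 | 1156 | **1076** | 1080 |
| I, autonomous | 2180 | 2180 | 3128 | **2160** |
| II, human | 984 | 984 | 722 | **720** |
| II, autonomous | **1311** | **1311** | 1370 | 1440 |

Every bold entry is a minimum of its row, so both patterns are equilibria by Remark 2. Their aggregated link flows differ, and so do their social costs:

$$S_{\rm I}=0.4\cdot1076+0.6\cdot1080=1078.4,\qquad S_{\rm II}=0.4\cdot720+0.6\cdot984=878.4 .$$

The step that fails is (3). Autonomous agents move from $(6)$ to $(1,2)$, although the travel time falls by 360 on the path they leave and by only 172 on the path they join.

The network and the routes of pattern I also appear in a non-uniqueness example of Meunier and Pradeau [16], where two classes have independently chosen cost functions. Here the costs of both types are derived from the same travel times.

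## V. Discussion on Earlier Proofs

All the proofs discussed here start from (1) and rely on the proportionality in (2). They differ in what comes next.

The proof in [1] converts (1) into a VI on the pair of human and autonomous link flows. It evaluates this VI at four test points, two of which combine flows from different equilibria. It then splits the resulting sum into two terms and determines their signs by separate arguments. Theorem 1 requires neither the conversion nor the splitting.

The convex-programming proof is shorter than that of [1]. We attribute it to [9]–[11] on the basis of the abstract of [9] and our recollection of these papers, and describe it in the present notation. With $f_a^i=\sum_{p\ni a}x_p^i$, one introduces

$$\Phi(x)=\sum_{a\in\mathcal L}\Big(\frac{k_af_a^{n+1}}{n+1}+b_af_a^H+\frac{b_af_a^A}{n+1}\Big). \tag{5}$$

One checks that (1) is the first-order condition for minimizing $\Phi$, and uses convexity to conclude that every equilibrium is a global minimizer. Strict convexity in $f$ then rules out two minimizers with different aggregated link flows.

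Our proof replaces the function (5), the check of its derivatives, and the optimality argument by the comparison (3). The factor $n+1$ matters only through its sign, so no weighting of the two types has to be found. The saving over the convex program is smaller than the saving over [1], and the closing inequality (4) is the familiar monotonicity inequality of [4], [5]. It could also be reached by writing a VI for each type and rescaling one of them. The simplification is that (3) yields it directly from the agents' choices.

## VI. Conclusion

For BPR travel times with a common exponent, selfish and altruistic agents rank changes in path cost identically. This observation, summed over agents, proves that the aggregated link flow and the social cost are the same at all equilibria. With exponents 1 and 4 on different links, both conclusions can fail. A natural next question is which spreads of exponents still guarantee uniqueness on every network.

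## References

[1] L. Yi and E. Wei, "Routing equilibrium in mixed-autonomy traffic networks with altruistic autonomous agents," arXiv:2605.23782, 2026.

[2] J. G. Wardrop, "Some theoretical aspects of road traffic research," *Proc. Institution of Civil Engineers, Part II*, vol. 1, 1952.

[3] M. Beckmann, C. B. McGuire, and C. B. Winsten, *Studies in the Economics of Transportation*. Yale University Press, 1956.

[4] M. J. Smith, "The existence, uniqueness and stability of traffic equilibria," *Transportation Research Part B*, vol. 13, 1979.

[5] S. Dafermos, "Traffic equilibrium and variational inequalities," *Transportation Science*, vol. 14, 1980.

[6] P. T. Harker, "Multiple equilibrium behaviors on networks," *Transportation Science*, vol. 22, 1988.

[7] P. N. Brown, "Partial altruism is worse than complete selfishness in nonatomic congestion games," arXiv:2007.05591, 2020.

[8] C. Hill and P. N. Brown, "Altruism improves congestion in series-parallel nonatomic congestion games," arXiv:2404.07302, 2024.

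[9] T. van Vuren, D. Van Vliet, and M. J. Smith, "Combined equilibrium in a network with partial route guidance," in *Traffic Control Methods*. Engineering Foundation, 1990.

[10] T. van Vuren and D. Watling, "Multiple user class assignment model for route guidance," *Transportation Research Record*, no. 1306, pp. 22–32, 1991.

[11] L. D. Bennett, "The existence of equivalent mathematical programs for certain mixed equilibrium traffic assignment problems," *European Journal of Operational Research*, vol. 71, 1993.

[12] C. F. Daganzo, "Stochastic network equilibrium with multiple vehicle types and asymmetric, indefinite link cost Jacobians," *Transportation Science*, vol. 17, 1983.

[13] H. Konishi, "Uniqueness of user equilibrium in transportation networks with heterogeneous commuters," *Transportation Science*, vol. 38, 2004.

[14] P. A. Samuelson, *Foundations of Economic Analysis*. Harvard University Press, 1947.

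[15] D. Bhattacharya and M. Makiranta, "Discrete choice under congestion: Equilibrium and welfare," arXiv:2611.07787, 2026.

[16] F. Meunier and T. Pradeau, "The uniqueness property for networks with several origin-destination pairs," arXiv:1206.5120, 2012.

## Appendix: Existence under Assumption 1

Existence is a separate statement in [1], and the proof of Theorem 1 does not use it. For completeness, we give the classical argument under Assumption 1.

The function $\Phi$ in (5) is continuous on the non-empty compact set of flow patterns, so it has a minimizer $x$. By (2),

$$\frac{\partial\Phi}{\partial x_p^H}=C_p^H(f),\qquad \frac{\partial\Phi}{\partial x_p^A}=\frac{C_p^A(f)}{n+1}.$$

If $x_p^i>0$, then moving a small amount of type-$i$ flow from $p$ to any $q$ is feasible and cannot decrease $\Phi$. Hence $C_p^i(f)\le C_q^i(f)$, which is (1). By Remark 2, $x$ is an equilibrium. ∎
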